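\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\spn}{\operatorname{span}}

\title{On the exact convergence rates of splitting methods whose resolvent parameter cannot be tuned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated splitting methods find the resolvent of the sum of two maximal monotone operators at the rate $O(1/N)$ by evaluating the individual resolvents with parameters that tend to zero. We determine what is possible when this is not allowed. For every $N$ and every lower bound $\gamma$ on the parameter, we find the exact worst-case error of the best deterministic method, together with a method attaining it. For monotone operators this error is asymptotic to $\sqrt{\gamma/(4N)}$, so vanishing parameters are necessary. For subdifferentials it is asymptotic to $\max\{\sqrt\gamma,1/2\}/N$, and for $\gamma\le1/4$ the restriction costs nothing. The reason is a simulation theorem: one proximal evaluation with parameter $\gamma$ can replace one with parameter $\tau$, with no loss in the summed monotonicity inequality, if and only if $\tau/\gamma$ lies in an explicit interval. As an application, we obtain the optimal linear rate of proximal splitting for smooth strongly convex composite problems at every fixed parameter.
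\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$ and let $z\in H$. We study methods that use the resolvents of $A$ and $B$ to solve the problem
\begin{equation}\label{Sum}
\mbox{find } u\in H \mbox{ such that } z\in (I+A+B)(u).
\end{equation}
We assume that the solution $u^*=J_{A+B}(z)$ exists, and we fix $a^*\in A(u^*)$ and $b^*\in B(u^*)$ with $u^*+a^*+b^*=z$.

Arag\'on Artacho and Campoy \cite{AC} solved (\ref{Sum}) by a Douglas--Rachford iteration \cite{LM} with a constant resolvent parameter. Matsushita \cite{Mat} obtained the error bound $O(1/k)$ by letting the parameter decrease like $1/k$, following Davis and Yin \cite{DY}; see also \cite{CP1}. He stresses this variation as the feature that separates his method from that of \cite{AC}. Changing the parameter can be expensive, however. It usually requires a new factorization when the resolvent is a linear solve, and it is not possible when only one resolvent is supplied. This raises two questions. Is the variation necessary? What is the best rate that a given parameter permits?

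Partial answers are known. For unrestricted parameters, the order $1/k$ and its optimal leading constant are treated in \cite{CJRA}. For subdifferentials and the parameter $1$, the fast dual proximal gradient method has error at most $2\|b^*\|/k$ \cite{BT}; see also \cite{CP2}. The accelerated Douglas--Rachford and ADMM schemes in \cite{PSB,GOSB} keep the parameter fixed, but they restrict its size and require a quadratic term. For smooth strongly convex problems, tight linear rates are known for particular iterations \cite{GB,BR,BRT}, and the best of these rates are reached by tuning the parameter. To our knowledge, the best rate over all methods has not been determined as a function of the available parameter. We determine it in this paper, in three steps.

First, we ask when a splitting method designed for parameters $\tau_k$ can be run with resolvents of other parameters $\gamma_k$. A typical convergence proof adds up monotonicity inequalities with weights $w_k$. We show that, for subdifferentials, this sum can be preserved with one evaluation per step if and only if
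\[
\max\Big\{\frac{\tau_k}{\gamma_k},\frac{\gamma_k}{\tau_k}\Big\}\le\frac{w_1+\dots+w_k}{w_k}\quad\mbox{for all }k
\]
(Theorem \ref{Sim}). This statement does not refer to any particular splitting method.

Second, we solve the minimax problem for (\ref{Sum}) exactly (Theorem \ref{Exact}). With $N$ evaluations of resolvents of $B$ whose parameters are at least $\gamma$, the best possible guarantee is
\[
\|\hat u-u^*\|\le\frac{\|b^*\|}{\sqrt{1+4(t_1+\dots+t_N)}},
\]
where $t_k=\min\{2k,1/\gamma\}$ for monotone operators, and $t_k$ is given by an explicit recursion for subdifferentials. For monotone operators, the rate $O(1/k)$ forces the harmonic mean of the parameters to be $O(1/k)$, as it is in \cite{Mat}. For subdifferentials, any $\gamma\le 1/4$ permits the bound $\|b^*\|/(2N+1)$, which cannot be improved even with unrestricted parameters.

Third, we consider the minimization of $f+g$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $g$ is convex. If only $\prox_{\gamma f}$ and $\prox_{\gamma g}$ are available, the optimal linear convergence factor is
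\[
\max\Big\{\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\ 1-\sqrt{\gamma\mu},\ 1-\frac1{\sqrt{\gamma L}}\Big\}
\]
(Theorem \ref{Linear}). The Peaceman--Rachford method attains the first entry only at $\gamma=1/\sqrt{\mu L}$ \cite{GB}. Our method attains it for every $\gamma\in[4/L,1/(4\mu)]$.

Section 2 fixes the notation and the class of methods. Section 3 proves the simulation theorem. Section 4 presents the method for (\ref{Sum}), its error bound and the matching lower bound. Section 5 contains the applications, and Section 6 concludes.

\section{Basic definitions and preliminaries}

The standard facts below can be found in \cite{BC}. We write $G(A)$ for the graph of $A$ and $J_{\gamma A}=(I+\gamma A)^{-1}$. Evaluating $J_{\gamma A}$ at $s$ amounts to finding the unique $(x,y)\in G(A)$ with $x+\gamma y=s$. The normal cone operator of a closed convex set $V$ is $N_V$, and all its resolvents equal the projection onto $V$. The distance from $x$ to $V$ is $d(x,V)$.

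By a \emph{subdifferential} we mean $\partial f$ for a proper, lower semicontinuous convex function $f$, and $\prox_{\gamma f}=J_{\gamma\partial f}$. The conjugate $f^*$ satisfies $(\partial f)^{-1}=\partial f^*$ and the Fenchel--Young inequality $f(x)+f^*(y)\ge\pair xy$, with equality exactly on $G(\partial f)$. Every maximal monotone operator on $\mathbb R$ is a subdifferential. We often use the identity
\begin{equation}\label{Wave}
\|x+\tau y\|^2-\|x-\tau y\|^2=4\tau\pair xy .
\end{equation}

An \emph{$N$-step method} is a deterministic procedure that makes a bounded number of resolvent evaluations, exactly $N$ of them for $B$, and returns a point $\hat u$. The operator, parameter and point of each evaluation, as well as $\hat u$, may be arbitrary functions of $z$ and the earlier answers. The bound on the number of evaluations for $A$ may be arbitrarily large.

In all lower bounds, $H$ is infinite-dimensional. We use the following form of the resisting oracle of Nemirovski and Yudin \cite{NY}.

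\begin{lemma}\label{Resist}
Fix an $N$-step method and $c\ge0$. Let $A_0,B_0$ be maximal monotone on a separable Hilbert space $K$, and let $\{0\}=E_0\subset\dots\subset E_N$ be finite-dimensional subspaces of $K$. Suppose that
\begin{itemize}
\item[{\rm(i)}] every resolvent of $A_0$ maps each $E_k$ into itself;
\item[{\rm(ii)}] $J_{\beta B_0}(E_{k-1})\subset E_k$ for every parameter $\beta$ that the method may use in its $k$th evaluation for $B$.
\end{itemize}
Then there is a linear isometry $Q\colon K\to H$ such that, for the operators $A=QA_0Q^*\oplus cI$ and $B=QB_0Q^*\oplus0$ on $QK\oplus(QK)^\perp$, the output satisfies
\[
\|\hat u-Qu\|\ge d(u,E_N)\qquad(u\in K).
\]
Moreover, $B_0$ may depend on the parameters $\beta_1,\dots,\beta_N$ actually used for $B$, provided that {\rm(ii)} holds for $\beta=\beta_k$ and the restriction of $J_{\beta_kB_0}$ to $E_{k-1}$ depends only on $\beta_1,\dots,\beta_k$.
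\end{lemma}

\begin{proof}
We construct $Q$ while the method runs. At the $k$th evaluation for $B$, define $Q$ on $E_k\cap E_{k-1}^\perp$ so that its range is orthogonal to $QE_{k-1}$ and to all points queried so far, including the current one. At the end, define $Q$ on $E_N^\perp$ so that its range is orthogonal to $QE_N$, to all queried points and to $\hat u$.

A point $s$ queried after exactly $k$ completed evaluations for $B$ then satisfies $Q^*s\in E_k$. By (i) and (ii), the correct answer at $s$ involves only those parts of $Q$ and $B_0$ that have been fixed when the answer is due. Hence the construction is consistent. Finally $Q^*\hat u\in E_N$, which gives the inequality.
\end{proof}

\section{Some properties of simulated resolvents}

Fix three positive sequences, indexed from $0$ or from $1$: \emph{actual parameters} $\gamma_k$, \emph{virtual parameters} $\tau_k$ and \emph{weights} $w_k$. Put $W_k=\sum_{i\le k}w_i$. A \emph{simulator} is a deterministic rule with memory which, at step $k$, receives $s_k\in H$, evaluates $J_{\gamma_kA}$ at one point, and returns a pair $(X_k,Y_k)$ with
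\[
X_k+\tau_kY_k=s_k .
\]
This pair need not belong to $G(A)$. We call the simulator \emph{valid for $A$} if, for all inputs and all $k$,
\begin{equation}\label{Valid}
\sum_{i\le k}w_i\pair{X_i-x}{Y_i-y}\ge0\qquad((x,y)\in G(A)).
\end{equation}
Thus any estimate that uses the resolvents $J_{\tau_kA}$ only through (\ref{Valid}) remains true, with the same constants, when they are replaced by a valid simulator.

Our simulator stores the averages $\bar X_k=W_k^{-1}\sum_{i\le k}w_iX_i$ and $\bar Y_k=W_k^{-1}\sum_{i\le k}w_iY_i$. It computes
\begin{equation}\label{Rule}
\left\{
\begin{array}{ll}
q_k=\frac{\gamma_k}{\tau_k}s_k+\big(1-\frac{\gamma_k}{\tau_k}\big)\bar X_{k-1},\quad
Y_k=\frac1{\gamma_k}\big(q_k-J_{\gamma_kA}(q_k)\big)&\mbox{if }\tau_k\ge\gamma_k,\\[2mm]
q_k=s_k+(\gamma_k-\tau_k)\bar Y_{k-1},\quad X_k=J_{\gamma_kA}(q_k)&\mbox{if }\tau_k<\gamma_k,
\end{array}\right.
\end{equation}
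and obtains the other member of the pair from $X_k+\tau_kY_k=s_k$. If $\tau_k=\gamma_k$, this is an ordinary resolvent evaluation and no average is needed. Note that $(X_k,Y_k)$ does not depend on $w_k$.

\begin{theorem}\label{Sim}
Let $H\ne\{0\}$. A simulator that is valid for every subdifferential on $H$ exists if and only if
\begin{equation}\label{Window}
\frac{w_k}{W_k}\le\frac{\tau_k}{\gamma_k}\le\frac{W_k}{w_k}\quad\mbox{for all }k.
\end{equation}
In this case (\ref{Rule}) is such a simulator, and for $A=\partial f$ it satisfies
\begin{equation}\label{Inv}
W_k\big(f(\bar X_k)+f^*(\bar Y_k)\big)\le\sum_{i\le k}w_i\pair{X_i}{Y_i}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} We prove (\ref{Inv}) by induction. At the first step (\ref{Window}) forces $\tau_k=\gamma_k$, so (\ref{Inv}) is the Fenchel--Young equality. At a later step, let $(x,y)\in G(\partial f)$ satisfy $x+\gamma_ky=q_k$.

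Suppose that $\tau_k\ge\gamma_k$ and put $\theta=\gamma_k/\tau_k$. By (\ref{Rule}), $y=Y_k$ and $x=(1-\theta)\bar X_{k-1}+\theta X_k$. Hence
\[
W_k\bar X_k=(W_k-w_k/\theta)\bar X_{k-1}+(w_k/\theta)x,
\]
and both coefficients are nonnegative by (\ref{Window}). The Fenchel--Young relations give
\[
f(x)=\pair x{Y_k}-f^*(Y_k)\le(1-\theta)f(\bar X_{k-1})+\theta\big(\pair{X_k}{Y_k}-f^*(Y_k)\big).
\]
By convexity of $f$ and $f^*$, it follows that
\begin{align*}
W_kf(\bar X_k)&\le W_{k-1}f(\bar X_{k-1})+w_k\pair{X_k}{Y_k}-w_kf^*(Y_k),\\
W_kf^*(\bar Y_k)&\le W_{k-1}f^*(\bar Y_{k-1})+w_kf^*(Y_k).
\end{align*}
Adding these inequalities completes the induction step. If $\tau_k<\gamma_k$, put $\theta=\tau_k/\gamma_k$. Then $x=X_k$ and $y=(1-\theta)\bar Y_{k-1}+\theta Y_k$, and the same argument applies with $(f,X)$ and $(f^*,Y)$ interchanged.

For every $(x,y)\in G(\partial f)$ we have $f(\bar X_k)+f^*(\bar Y_k)\ge\pair{\bar X_k}y+\pair x{\bar Y_k}-\pair xy$. Thus (\ref{Inv}) implies (\ref{Valid}).

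\emph{Necessity.} We may assume $H=\mathbb R$. Indeed, fix a unit vector $e$, apply the simulator to functions of $\pair\cdot e$ and to inputs in $\mathbb Re$, and keep only the $e$-coordinates of its outputs. The discarded parts satisfy $X_i^\perp=-\tau_iY_i^\perp$, so their contribution to (\ref{Valid}) is nonpositive when $x,y\in\mathbb Re$.

Fix $k$ and write $\gamma=\gamma_k$, $\tau=\tau_k$ and $\varepsilon=w_k/W_k$. Run the steps $i<k$ with $s_i=0$ and $A=I$. Choose $\delta>0$ so that the point queried at step $i$ lies outside $(0,(1+\gamma_i)\delta)$ for each $i<k$. Let $\mathcal A$ be the family of maximal monotone operators on $\mathbb R$ whose graphs contain $(x,x)$ for all $x\notin(0,\delta)$. All members of $\mathcal A$ give the same answers in these steps, and (\ref{Valid}) at $(0,0)$ forces $X_i=Y_i=0$ for $i<k$.

Now give the input $s_k=s\in(0,\delta)$. The queried point $q$ is the same for all $A\in\mathcal A$. For the output $(X,Y)$, inequality (\ref{Valid}) reads
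\begin{equation}\label{Phi}
xy/\varepsilon-Xy-Yx+XY\ge0\qquad((x,y)\in G(A)).
\end{equation}
Call $(x_0,y_0)\in(0,\delta]^2$ \emph{decisive} if all members of $\mathcal A$ passing through it give the same answer at $q$, and hence the same output $(X,Y)$. Each of the points $(0,0)$, $(x_0,0)$, $(0,y_0)$, $(x_0,\delta)$, $(\delta,y_0)$ lies on the graph of one of these members. At the first three points, (\ref{Phi}) gives
\[
XY\ge0,\qquad Y(X-x_0)\ge0,\qquad X(Y-y_0)\ge0.
\]
Since $X+\tau Y=s>0$, we get $X\ge x_0$ and $Y\ge y_0$. The last two points give $X\le x_0/\varepsilon+XY/\delta$ and $Y\le y_0/\varepsilon+XY/\delta$. As $XY\le s^2/(4\tau)$, every decisive point satisfies
\begin{equation}\label{Dec}
x_0+\tau y_0\le s\le\frac{x_0+\tau y_0}\varepsilon+\frac{(1+\tau)s^2}{4\tau\delta}.
\end{equation}

In particular $(\delta,\delta)$ is not decisive, so $0<q<(1+\gamma)\delta$. All points of $(0,\delta]^2$ on the line $x_0+\gamma y_0=q$ are decisive, and the one with $x_0=y_0$ gives $q\le(1+\gamma)s$. Hence, for small $s$, we may let $(x_0,y_0)$ tend to $(q,0)$ and to $(0,q/\gamma)$ in (\ref{Dec}). This yields
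\[
q\max\{1,\tau/\gamma\}\le s\le q\min\{1,\tau/\gamma\}/\varepsilon+O(s^2).
\]
Letting $s\to0$, we obtain $\varepsilon\le\min\{\tau/\gamma,\gamma/\tau\}$, which is (\ref{Window}).
\end{proof}

\begin{remark}\rm
Coupling an iterate with a running average is Nesterov's device, which G\"uler \cite{Gul} applied to proximal steps. Related couplings give nonergodic rates for primal--dual methods with varying parameters \cite{LL,Val,ST}. The use of function values to enlarge the set of admissible inequalities also underlies the Zames--Falb multipliers in \cite{LRP}. What Theorem \ref{Sim} adds is a replacement rule that is independent of the surrounding method and works in both directions, together with the exact range in which such a rule can exist.
\end{remark}

\section{Convergence analysis}

Let $t_0=0$ and $T_k=t_1+\dots+t_k$, with $T_0=0$. Assume that for $k\ge1$,
\begin{equation}\label{Cond}
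0<t_k\le t_{k-1}+2\quad\mbox{and}\quad\frac1{T_k}\le\gamma_k\le\frac{T_k}{t_k^2}.
\end{equation}
Starting from $x_0=J_A(z)$ and $a_0=z-x_0$, we generate pairs $(u_k,b_k)$ and $(x_k,a_k)$ with
\begin{equation}\label{New}
\left\{
\begin{array}{l}
u_k+\dfrac{b_k}{t_k}=x_{k-1}+\dfrac{z-x_{k-1}-a_{k-1}}{t_k},\\[3mm]
x_k+\dfrac{a_k}{1+t_k}=\dfrac{z+t_ku_k-b_k}{1+t_k}.
\end{array}\right.
\end{equation}
The right-hand sides are the inputs of two copies of the simulator (\ref{Rule}), with the following data.
\begin{center}
\begin{tabular}{c|c|c|c|c}
operator&output&actual parameter&virtual parameter&weight\\\hline
$B$&$(u_k,b_k)$&$\gamma_k$&$1/t_k$&$t_k$\\
$A$&$(x_k,a_k)$&$\gamma_k/(1+\gamma_k)$&$1/(1+t_k)$&$t_k+t_{k+1}$
\end{tabular}
\end{center}
The pair $(x_0,a_0)$ is step $0$ of the simulator for $A$, with both parameters equal to $1$ and weight $t_1$. Up to scaling, iteration $k$ thus evaluates $J_{\gamma_kB}$ and $J_{\gamma_k(I+A)}$ once each. After $N$ iterations the method returns
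\begin{equation}\label{Out}
\hat u_N=\frac{(1+t_N)^2x_N+\sum_{k=0}^{N-1}(t_k+t_{k+1})(2+t_k-t_{k+1})x_k}{1+4T_N}.
\end{equation}
The coefficients in the numerator are nonnegative, and their sum telescopes to $1+4T_N$.

\subsection{Relation to existing methods}

The choice $\gamma_k=1/t_k$ always satisfies the second condition in (\ref{Cond}), and it makes every step an ordinary resolvent evaluation. If, in addition, $t_k$ is constant for $k\ge1$, then (\ref{New}) is the Peaceman--Rachford iteration \cite{LM} with an averaged output. If $t_k=2k$, then $\hat u_N=x_N$, and (\ref{New}) is a Peaceman--Rachford counterpart of the schemes in \cite{DY,Mat}; compare \cite{CJRA}. We claim no novelty for the rate with unrestricted parameters. The new feature is the freedom in $\gamma_k$. For $t_k=2k$, condition (\ref{Cond}) admits every sequence with
\[
\frac1{k(k+1)}\le\gamma_k\le\frac{k+1}{4k}.
\]

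\subsection{Convergence of (\ref{New})}

\begin{theorem}\label{Upper}
Assume (\ref{Cond}). Suppose either that $\gamma_k=1/t_k$ for all $k$, or that $A$ and $B$ are subdifferentials. Then
\[
\|\hat u_N-u^*\|\le\frac{\|b^*\|}{\sqrt{1+4T_N}}\qquad(N\ge1).
\]
\end{theorem}

\begin{proof}
The first $N$ iterations do not depend on $t_{N+1}$, so we may set $t_{N+1}=1$.

We first show that both simulators satisfy (\ref{Valid}) up to step $N$. If $\gamma_k=1/t_k$, this follows from monotonicity. Otherwise we check (\ref{Window}). For $B$ it is the second condition in (\ref{Cond}). For $A$ it is trivial at step $0$. For $1\le k\le N$, write $t=t_k$, $t'=t_{k+1}$ and $T=T_k$. The weight is $t+t'$, the total weight is $2T+t'$, and the ratio of the virtual to the actual parameter is $(1+1/\gamma_k)/(1+t)$. Since $t^2/T\le1/\gamma_k\le T$, it suffices to show that
\[
(1+T)(t+t')\le(1+t)(2T+t'),\qquad(1+t)(t+t')\le(1+t^2/T)(2T+t').
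\]
These inequalities are equivalent, respectively, to
\[
t+t'(T-t)\le(t+2)T,\qquad t+\frac{tt'}T(T-t)\le t^2+2T.
\]
Both follow from $t'\le t+2$ and $t\le T$.

Now put $c_k=z-x_k-a_k$. Then $c_0=0$, and (\ref{New}) becomes
\[
b_k+t_ku_k=c_{k-1}+t_kx_{k-1},\qquad c_k-t_kx_k=b_k-t_ku_k.
\]
Let $\tilde x_k=x_k-u^*$, $\tilde u_k=u_k-u^*$, $\tilde a_k=a_k-a^*$, $\tilde b_k=b_k-b^*$ and $\tilde c_k=c_k-b^*=-\tilde x_k-\tilde a_k$. Define $D_k=\|\tilde c_k-t_k\tilde x_k\|^2$ and $\omega_k=(t_k+t_{k+1})(2+t_k-t_{k+1})$. Expanding the squares and using (\ref{Wave}), we obtain
\begin{align*}
\|\tilde c_k+t_{k+1}\tilde x_k\|^2&=D_k-\omega_k\|\tilde x_k\|^2-2(t_k+t_{k+1})\pair{\tilde x_k}{\tilde a_k}&&(0\le k\le N),\\
D_k&=\|\tilde c_{k-1}+t_k\tilde x_{k-1}\|^2-4t_k\pair{\tilde u_k}{\tilde b_k}&&(1\le k\le N).
\end{align*}
Since $D_0=\|b^*\|^2$, summation gives
\[
\|b^*\|^2=\|\tilde a_N\|^2+\sum_{k=0}^N\omega_k\|\tilde x_k\|^2+2\sum_{k=0}^N(t_k+t_{k+1})\pair{\tilde x_k}{\tilde a_k}+4\sum_{k=1}^Nt_k\pair{\tilde u_k}{\tilde b_k}.
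\]
The last two sums are nonnegative by (\ref{Valid}). The numbers $\omega_k$ are the coefficients in the numerator of (\ref{Out}), so the result follows from the convexity of $\|\cdot\|^2$.
\end{proof}

\subsection{Optimality of (\ref{New})}

The hard instances below join two chains. The first passes information alternately through $A$ and $B$, as in \cite{AS,WS}, and it resists all parameters. The second lies inside $B$ and resists parameters that are not too small. It is skew for monotone operators and piecewise affine for subdifferentials. For related constructions with a single operator, see \cite{PR} and \cite{NY,DT,JDR}, respectively.

\begin{theorem}\label{Lower}
Let $\gamma_1,\dots,\gamma_N>0$ and $0\le m\le N$. Put $t_k=2k$ for $k\le m$. For $m<k\le N$, define $t_k>0$ by one of the rules
\[
\mbox{\rm(M)}\quad t_k=1/\gamma_k,\qquad\qquad\mbox{\rm(S)}\quad\gamma_kt_k^2=T_{k-1}+t_k.
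\]
Consider an $N$-step method whose $k$th evaluation for $B$ has parameter at least $\gamma_k$. Then there is an instance of (\ref{Sum}), with $z=0$ and $A$ the normal cone operator of a subspace, on which
\[
\|\hat u-u^*\|\ge\frac{\|b^*\|}{\sqrt{1+4T_N}}>0.
\]
Under rule {\rm(S)}, $B$ is a subdifferential.
\end{theorem}

\begin{proof}
\emph{Step 1: the common part.} Let $K$ have the orthonormal basis $e_1,\dots,e_{N+1}$, $e_1',\dots,e_m'$, and denote the coordinates of $p\in K$ by $p_j$ and $p_j'$. Let $E_k$ be spanned by the basis vectors of index at most $k$. Put $\eta=1/(2m+1)$. For $1\le k\le m$, define
\[
\begin{array}{ll}
u_k^*=\dfrac1{\sqrt{2k(2k-1)}},&\quad u_k^{*\prime}=\dfrac1{\sqrt{2k(2k+1)}},\\[4mm]
b_k^*=-\sqrt{\dfrac{2k}{2k-1}},&\quad b_k^{*\prime}=\sqrt{\dfrac{2k}{2k+1}}.
\end{array}
\]
The coordinates $b_{m+1}^*,\dots,b_{N+1}^*$ are chosen below. We set $u_k^*=0$ for $m<k\le N$ and $u_{N+1}^*=-b_{N+1}^*$. Since $T_m=m(m+1)$, a telescoping sum gives
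\begin{equation}\label{Norm}
\|b^*\|^2=4T_m\eta+\sum_{j=m+1}^{N+1}(b_j^*)^2,\qquad d(u^*,E_N)=|b_{N+1}^*|.
\end{equation}

Let $V$ be spanned by $e_{N+1}$ and the vectors $u_k^*e_k+u_k^{*\prime}e_k'$ with $k\le m$, and put $A_0=N_V$. Condition (i) of Lemma \ref{Resist} holds, and $u^*\in V$. The identities
\[
u_k^*b_k^*=-\frac1{2k-1},\quad u_k^{*\prime}b_k^{*\prime}=\frac1{2k+1},\quad(u_k^*)^2+(u_k^{*\prime})^2=\frac1{2k-1}-\frac1{2k+1}
\]
show that $u^*+b^*\perp V$. Hence $-u^*-b^*\in A_0(u^*)$.

We define $B_0$ as a direct sum. If $m\ge1$, then on $\mathbb Re_1$ it is the normal cone operator of the point $u_1^*e_1$. On $\spn\{e_k',e_{k+1}\}$, $1\le k<m$, it is the normal cone operator of the line spanned by the corresponding part of $u^*$. By the identities above, the corresponding part of $b^*$ is normal to this line. On the remaining block
\[
K'=\spn\{e_m',e_{m+1},\dots,e_{N+1}\}
\]
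it is $M^{-1}$, where $e_m'$ is omitted if $m=0$. We shall choose a maximal monotone $M$ such that:
\begin{itemize}
\item[(a)] the $K'$-parts of $b^*$ and $u^*$ form a pair in $G(M)$;
\item[(b)] $0\in M(0)$ if $m\ge1$;
\item[(c)] for $m<k\le N$ and $s\in E_{k-1}\cap K'$, the solution $p$ of $s\in\beta_kp+M(p)$ lies in $E_k$, where $\beta_k\ge\gamma_k$ is the parameter used by the method.
\end{itemize}
By (a), $b^*\in B_0(u^*)$, so $u^*$ solves (\ref{Sum}) with $z=0$. Since $J_{\beta_kM^{-1}}(s)=s-\beta_kp$, properties (b) and (c) give condition (ii) of Lemma \ref{Resist}. By that lemma with $c=0$, it then suffices to show that $0<\|b^*\|^2\le(1+4T_N)(b_{N+1}^*)^2$.

\emph{Step 2: rule} (M). Put $v_k=\sqrt{\beta_k}$ for $m<k\le N$ and $v_{N+1}=1$. Let $\sigma(p)=p_m'/\sqrt{2m}$ if $m\ge1$, and $\sigma(p)=1$ if $m=0$. For $m<j\le N+1$, define
\[
M(p)_j=v_j\Big(\sum_{m<i<j}v_ip_i-\sum_{i>j}v_ip_i-\sigma(p)\Big),
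\]
and if $m\ge1$ let $M(p)_m'=(2m)^{-1/2}\sum_{i>m}v_ip_i$. This map is affine with a skew linear part. Thus it is maximal monotone, and (b) holds.

Set $b_j^*=2(-1)^{j-m-1}\sqrt\eta/v_j$ for $m<j\le N$, and $b_{N+1}^*=(-1)^{N-m}\sqrt\eta$. Then
\[
\sigma(b^*)=\sqrt\eta,\qquad\sum_{i\ge j}v_ib_i^*=(-1)^{j-m-1}\sqrt\eta\quad(m<j\le N+1),
\]
and substitution gives (a).

To prove (c), let $p\in E_k\cap K'$ solve the projection of the equation $s=\beta_kp+M(p)$ onto $E_k\cap K'$. It exists because the projected map still has a skew linear part. Since $s_k=0$ and $\beta_k=v_k^2$, the $e_k$-coordinate of this equation gives $\sum_{m<i\le k}v_ip_i=\sigma(p)$. Therefore $M(p)_j=0$ for $j>k$, and $p$ solves the full equation. This solution involves only $\beta_{m+1},\dots,\beta_k$, as the last assertion of Lemma \ref{Resist} requires. Finally, (\ref{Norm}) gives
\[
\|b^*\|^2=\Big(4T_m+4\sum_{k=m+1}^N\frac1{\beta_k}+1\Big)\eta\le(1+4T_N)(b_{N+1}^*)^2.
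\]

\emph{Step 3: rule} (S). Put $\eta_{m+1}=\eta$, and for $m<k\le N$ let
\[
\eta_{k+1}=\eta_k\Big(1-\frac1{2\gamma_kt_k}\Big),\qquad v_k=\sqrt{\gamma_k(\eta_k-\eta_{k+1})}.
\]
These numbers are positive because $\gamma_kt_k\ge1$. Put $v_{N+1}=\sqrt{\eta_{N+1}}$ and $b_j^*=\eta_j/v_j$ for $m<j\le N+1$. Let $M=\partial h$, where
\[
h(p)=u_m^{*\prime}p_m'+\max\Big\{\eta-u_m^{*\prime}p_m',\ \max_{m<j\le N+1}(\eta_j-v_jp_j)\Big\}.
\]
For $m=0$ we take $h(p)=\max_j(\eta_j-v_jp_j)$. Then $B_0$ is a subdifferential. All entries of the maximum vanish at $b^*$, and the last entry gives (a). If $m\ge1$, the constant piece $\eta$ of $h$ is active at $0$, which gives (b).

To prove (c), let $h_k$ be $h$ with the entries $j>k$ deleted, and let $p$ satisfy $s-\beta_kp\in\partial h_k(p)$. A subgradient of $h_k$ is a convex combination of the gradients of its pieces. Hence $p\in E_k$ and $0\le p_k\le v_k/\beta_k$. For $j>k$ it follows that
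\[
\eta_k-v_kp_k\ge\eta_k-v_k^2/\gamma_k=\eta_{k+1}\ge\eta_j-v_jp_j.
\]
Thus $h(p)=h_k(p)$. As $h\ge h_k$, we get $\partial h_k(p)\subset\partial h(p)$, and (c) follows.

For $m<k\le N$ we have $(b_k^*)^2=2t_k\eta_k$, and $\gamma_kt_k^2=T_k$ gives
\[
4T_{k-1}\eta_k+(b_k^*)^2=(4T_k-2t_k)\eta_k=4T_k\eta_{k+1}.
\]
By (\ref{Norm}), $\|b^*\|^2=(4T_N+1)\eta_{N+1}=(1+4T_N)(b_{N+1}^*)^2$.
\end{proof}

\begin{remark}\rm
Take $m=0$ and rule (M). If a method with prescribed parameters $\gamma_k$ has error at most $C\|b^*\|/N$ for all maximal monotone operators, then
\[
\sum_{k=1}^N\frac1{\gamma_k}\ge\frac14\Big(\frac{N^2}{C^2}-1\Big).
\]
So the decay of the parameters in \cite{DY,Mat} cannot be replaced by relaxation, inertia, anchoring or any other deterministic use of the computed points.
\end{remark}

We now combine the two theorems. Let $e_{\rm mon}(N,\gamma)$ be the smallest constant $C$ such that some $N$-step method, using only parameters at least $\gamma$ for $B$, satisfies $\|\hat u-u^*\|\le C\|b^*\|$ on every solvable instance of (\ref{Sum}) and for every choice of $b^*$. Define $e_{\rm sub}(N,\gamma)$ in the same way, with $A$ and $B$ restricted to subdifferentials.

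\begin{theorem}\label{Exact}
For every $N\ge1$ and $\gamma>0$, each of these constants equals $(1+4T_N)^{-1/2}$, where
\[
t_k=\min\Big\{2k,\frac1\gamma\Big\}\ \mbox{ for }e_{\rm mon},\qquad
t_k=\min\Big\{2k,\frac{1+\sqrt{1+4\gamma T_{k-1}}}{2\gamma}\Big\}\ \mbox{ for }e_{\rm sub}.
\]
They are attained by (\ref{New}) with $\gamma_k=1/t_k$ and with $\gamma_k=\max\{\gamma,1/T_k\}$, respectively. As $N\to\infty$,
\[
e_{\rm mon}(N,\gamma)\sim\frac{\sqrt\gamma}{2\sqrt N},\qquad e_{\rm sub}(N,\gamma)\sim\frac{\max\{\sqrt\gamma,1/2\}}N,
\]
and $e_{\rm sub}(N,\gamma)=1/(2N+1)$ for all $N$ when $\gamma\le1/4$.
\end{theorem}

\begin{proof}
For $e_{\rm mon}$, apply Theorem \ref{Upper}, and Theorem \ref{Lower} with rule (M) and $m=\min\{N,\lfloor1/(2\gamma)\rfloor\}$.

For $e_{\rm sub}$, the second entry of the minimum is the positive root of $P_k(t)=\gamma t^2-t-T_{k-1}$. Hence $\gamma t_k^2\le T_k$. It follows that $P_{k+1}(t_k)<0$, so $\{t_k\}$ is increasing. Let $m\le\infty$ be maximal such that $t_k=2k$ for all $k\le m$.

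Suppose that $m<\infty$. Then $P_{m+1}(2m+2)>0$, which means that $(4\gamma-1)(m+1)>1$. In particular $\gamma>1/4$. If $k>m$ and $\gamma t_k^2=T_k$, then $t_k\ge2m$ gives
\[
P_{k+1}(t_k+2)=(4\gamma-1)(t_k+1)-1>0.
\]
Thus the positive root of $P_{k+1}$ is smaller than $t_k+2\le2k+2$, and it equals $t_{k+1}$. By induction, rule (S) holds for all $k>m$, and $t_k\le t_{k-1}+2$ for all $k$.

For finite or infinite $m$, Theorem \ref{Lower} with $\min\{m,N\}$ now gives the lower bound. Also $\gamma_k=\max\{\gamma,1/T_k\}$ satisfies (\ref{Cond}), so Theorem \ref{Upper} gives the upper bound.

If $\gamma\le1/4$, then $m=\infty$ and $1+4T_N=(2N+1)^2$. If $\gamma>1/4$, then $\gamma t_k^2\le T_k$ forces $m<\infty$. In this case $t_k-t_{k-1}=t_k/(\gamma(t_k+t_{k-1}))\to1/(2\gamma)$, and $4T_N=4\gamma t_N^2\sim N^2/\gamma$.
\end{proof}

\begin{remark}\rm
In the optimal method for subdifferentials, $\gamma_k=\gamma$ as soon as $k(k+1)\ge1/\gamma$. For $\gamma\ge1/2$, both optimal methods have $\gamma_k=\gamma$ for all $k\ge1$.
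\end{remark}

\section{Applications}

In this section the actual parameter is one arbitrary number $\gamma>0$, for both operators and from the first evaluation on. Each simulator begins with a step $0$ whose input is $0$ and whose virtual parameter equals the actual one. By (\ref{Wave}), its output satisfies
\begin{equation}\label{Start}
\pair{X_0-x}{Y_0-y}\le\frac{\|x+\gamma y\|^2}{4\gamma}\qquad(x,y\in H).
\end{equation}

\subsection{Problems with a smooth strongly convex term}

Let $0<\mu<L$, and let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Consider
\begin{equation}\label{Smooth}
\mbox{find }u\in H\mbox{ such that }0\in\nabla f(u)+B(u).
\end{equation}
This is (\ref{Sum}) with $z=0$ and the operators $\nabla f/\mu-I$ and $B/\mu$. For $B=\partial g$ it is the minimization of $f+g$.

We call $\rho$ \emph{attainable} for a class of operators $B$ if there is a constant $C$ with the following property. For every $N$, some $N$-step method for the pair $(\nabla f,B)$, using only the parameter $\gamma$ for $B$, satisfies
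\[
\|\hat u-u^*\|\le C\rho^N\big(\|u^*\|+\|\nabla f(u^*)\|\big)
\]
on all instances in the class. Put $\rho_0=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.

\begin{theorem}\label{Linear}
The smallest attainable factors for maximal monotone $B$ and for subdifferentials $B$ are, respectively,
\[
\rho_{\rm mon}=\max\Big\{\frac{1-\gamma\mu}{1+\gamma\mu},\frac{\gamma L-1}{\gamma L+1}\Big\},\qquad
\rho_{\rm sub}=\max\Big\{\rho_0,\,1-\sqrt{\gamma\mu},\,1-\frac1{\sqrt{\gamma L}}\Big\}.
\]
Both are attained by iterations that evaluate $\prox_{\gamma f}$ and $J_{\gamma B}$ once per step. In particular, $\rho_{\rm sub}=\rho_0$ if and only if
\begin{equation}\label{Plateau}
\frac4{(\sqrt L+\sqrt\mu)^2}\le\gamma\le\frac{(\sqrt L+\sqrt\mu)^2}{4\mu L}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: upper bounds.} The map $2\prox_{\gamma f}-I$ is $\rho_{\rm mon}$-Lipschitz \cite{GB}, so the Peaceman--Rachford iteration attains $\rho_{\rm mon}$.

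Let $B$ be a subdifferential, and assume (\ref{Plateau}) first. Put $\rho=\rho_0$ and $\tau=1/\sqrt{\mu L}$. Then (\ref{Plateau}) says that $1-\rho^2\le\tau/\gamma\le1/(1-\rho^2)$. The weights $w_0=1/(1-\rho^2)$ and $w_k=\rho^{-2k}$ satisfy $w_k/W_k=1-\rho^2$ for $k\ge1$. By Theorem \ref{Sim}, the simulator for $B$ with virtual parameter $\tau$ for $k\ge1$ is valid.

For $f$ we change variables. The convex function $f_0=f-\frac\mu2\|\cdot\|^2$ has $(L-\mu)$-Lipschitz gradient, so $(L-\mu)f_0^*-\frac12\|\cdot\|^2$ is convex. Let $\varphi$ be the conjugate of the latter function. The linear bijection
\[
(x,c)\mapsto(\xi,\zeta)=(Lx-c,\ c-\mu x)
\]
maps $G(\nabla f)$ onto $G(\partial\varphi)$. For every $\beta>0$,
\[
x+\beta c=\frac{1+\beta\mu}{L-\mu}\big(\xi+\lambda(\beta)\zeta\big),\qquad\mbox{where }\lambda(\beta)=\frac{1+\beta L}{1+\beta\mu}.
\]
Hence one evaluation of $\prox_{\gamma f}$ provides one of $\prox_{\lambda(\gamma)\varphi}$. Since $\lambda(\beta)$ increases and $\lambda(\beta)/\beta$ decreases, $\lambda(\tau)/\lambda(\gamma)$ lies between $1$ and $\tau/\gamma$. Therefore the simulator for $\partial\varphi$ with actual parameter $\lambda(\gamma)$, virtual parameter $\lambda(\tau)$ for $k\ge1$, and the same weights is also valid.

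Starting from $s_1=0$, use the two simulators to compute
\[
x_k+\tau c_k=s_k,\quad r_k=x_k-\tau c_k,\quad u_k+\tau b_k=r_k,\quad s_{k+1}=u_k-\tau b_k.
\]
Here $(x_k,c_k)$ corresponds to the output $(\xi_k,\zeta_k)$ for the input $(L-\mu)s_k/(1+\tau\mu)$. Let a tilde denote the deviation from the values given by $x=u=u^*$ and $c=-b=\nabla f(u^*)$. Using $\tau(L+\mu)=2(1+\rho^2)/(1-\rho^2)$ and (\ref{Wave}), we find
\[
\|\tilde r_k\|^2=\rho^2\|\tilde s_k\|^2-\tau^2(1-\rho^2)\pair{\tilde\xi_k}{\tilde\zeta_k},\qquad
\|\tilde s_{k+1}\|^2=\|\tilde r_k\|^2-4\tau\pair{\tilde u_k}{\tilde b_k}.
\]
Multiply by $w_k$, sum, and apply (\ref{Valid}). This shows that $\|\tilde r_N\|^2$ and $\|\tilde s_{N+1}\|^2$ are both at most
\[
\rho^{2N}\Big(\|\tilde s_1\|^2+\tau^2\pair{\tilde\xi_0}{\tilde\zeta_0}+4\tau w_0\pair{\tilde u_0}{\tilde b_0}\Big).
\]
By (\ref{Start}), with $\lambda(\gamma)$ in place of $\gamma$ for $\varphi$, the bracket is at most $C^2(\|u^*\|+\|\nabla f(u^*)\|)^2$, where $C$ depends only on $\mu,L,\gamma$. Since $\tilde u_N=(\tilde r_N+\tilde s_{N+1})/2$, the factor $\rho_0$ is attained. The extra evaluation at step $0$ only changes the constant.

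If $\gamma$ lies to the left of the interval (\ref{Plateau}), increase $L$ until $\sqrt L=2/\sqrt\gamma-\sqrt\mu$. The case just proved then gives the factor $1-\sqrt{\gamma\mu}$. If $\gamma$ lies to the right, decrease $\mu$ until $1/\sqrt\mu=2\sqrt\gamma-1/\sqrt L$. This gives the factor $1-1/\sqrt{\gamma L}$.

In the remaining steps we apply Lemma \ref{Resist} with $A_0=\nabla f$ and $c=\mu$. Unless stated otherwise, $E_k=\spn\{e_1,\dots,e_k\}$.

\emph{Step 2: the lower bound $\rho_{\rm mon}$.} On $\ell^2$, let $S$ be the right shift and define $B_0$ by $2J_{\gamma B_0}(s)-s=Ss+e_1$. Take $f=\frac\nu2\|\cdot\|^2$ with $\nu\in\{\mu,L\}$, and put $r=(1-\gamma\nu)/(1+\gamma\nu)$. The solution is $u^*=(1+\gamma\nu)^{-1}(1,r,r^2,\dots)$, so $d(u^*,E_N)=|r|^N\|u^*\|$.

\emph{Step 3: the lower bound $\rho_0$.} Use coordinates $p_1,p_1',p_2,p_2',\dots$ on $\ell^2$, and let $E_k$ be the span of the first $2k$ basis vectors. Put
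\[
f(p)=\sum_{k\ge1}\Big(\frac\mu4(p_k+p_k')^2+\frac L4(p_k-p_k')^2\Big).
\]
Let $B_0$ be the normal cone operator of $\{p:p_1=1,\ p_k'=p_{k+1}\ (k\ge1)\}$. The hypotheses of Lemma \ref{Resist} hold. At the feasible point with blocks $(p_k,p_k')=(\rho_0^{k-1},\rho_0^k)$, the gradient of $f$ has blocks $\sqrt{\mu L}\,(\rho_0^{k-1},-\rho_0^k)$, so it is normal to the feasible set. This point is therefore $u^*$. It does not depend on $N$, and $d(u^*,E_N)\ge\rho_0^N$.

\emph{Step 4: the other two lower bounds.} Let $\chi>1$ and $\rho=1-1/\sqrt\chi$. In $\mathbb R^{N+1}$, put $p^*=(\rho,\dots,\rho^N,\rho^{N+1}/\sqrt{1-\rho^2})$ and $\psi=\max_{1\le j\le N+1}l_j$, where
\[
l_j(p)=\frac{\rho^{2j+1}}{1-\rho^2}-\sum_{i<j}\rho^ip_i-\sqrt\chi\,\rho^jp_j\quad(j\le N),\qquad l_{N+1}(p)=-\pair{p^*}p.
\]
Since $\sqrt\chi=1/(1-\rho)$, every $l_j$ equals $-\|p^*\|^2$ at $p^*$. Hence $-p^*\in\partial\psi(p^*)$. Also $d(p^*,E_N)=\rho^N\|p^*\|$.

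We claim that $\prox_{\psi/\chi}(E_{k-1})\subset E_k$ for $k\le N$. Let $s\in E_{k-1}$, $\psi_k=\max_{j\le k}l_j$ and $p=\prox_{\psi_k/\chi}(s)$. As in Step 3 of the proof of Theorem \ref{Lower}, $p\in E_k$ and $0\le p_k\le\rho^k/\sqrt\chi$. For $j>k$,
\[
l_k(p)-l_j(p)\ge\rho^{2k+1}-(\sqrt\chi-1)\rho^kp_k\ge0.
\]
Thus $\psi(p)=\psi_k(p)$, so $p=\prox_{\psi/\chi}(s)$, as claimed.

If $\gamma\mu<1$, take $\chi=1/(\gamma\mu)$, $f=\frac\mu2\|\cdot\|^2$ and $B_0=\mu\,\partial\psi$. Then $J_{\gamma B_0}=\prox_{\psi/\chi}$ and $u^*=p^*$, which gives the bound $1-\sqrt{\gamma\mu}$. If $\gamma L>1$, take $\chi=\gamma L$, $f=\frac L2\|\cdot\|^2$ and $B_0=(\partial\psi/L)^{-1}$. Then $J_{\gamma B_0}(s)=s-\gamma\prox_{\psi/\chi}(s/\gamma)$ and $u^*=-p^*/L$, which gives the bound $1-1/\sqrt{\gamma L}$.
\end{proof}

\begin{remark}\rm
The number $1-1/\sqrt\chi$ is the factor of the triple momentum method \cite{VFL}, and Step 4 is a proximal form of the lower bound of Drori and Taylor \cite{DT}. Theorem \ref{Linear} shows that this obstruction does not accumulate with the one caused by splitting: only the worse of the two matters. For example, let $L/\mu=10^6$ and $\gamma=4/L$. Asymptotically, the Peaceman--Rachford method needs about $125000$ iterations in the worst case to reduce the error by the factor $e$. The method above needs about $500$, with the same two proximal mappings.
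\end{remark}

\subsection{Convex minimization without strong convexity}

Let $f$ and $g$ be proper, lower semicontinuous and convex. Suppose that the desired parameter is $\tau\ne\gamma$, and put $\chi=\max\{\tau/\gamma,\gamma/\tau\}$. For $\varepsilon\in(0,1]$, define
\[
w_0=\varepsilon/\chi,\qquad w_k=\min\{1,W_{k-1}/(\chi-1)\}\quad(k\ge1).
\]
Use simulators for $\partial f$ and $\partial g$ with these weights and with virtual parameter $\tau$ for $k\ge1$. Starting from $s_1=0$, compute
\[
x_k+\tau a_k=s_k,\qquad u_k+\tau b_k=x_k-\tau a_k,\qquad s_{k+1}=s_k+2w_k(u_k-x_k).
\]
Let $\bar x_N$ and $\bar u_N$ be the averages stored by the simulators.

\begin{corollary}\label{Gap}
If $N>\chi\log(\chi^2/\varepsilon)$, then for all $x\in\operatorname{dom}f\cap\operatorname{dom}g$ and $y\in H$,
\[
f(\bar x_N)+g(\bar u_N)+\pair y{\bar u_N-\bar x_N}-f(x)-g(x)\le\frac{(1+\varepsilon)\big(\|x\|^2/\tau+\tau\|y\|^2\big)}{2\big(N-\chi\log(\chi^2/\varepsilon)\big)}.
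\]
\end{corollary}

\begin{proof}
Condition (\ref{Window}) holds because $\chi w_k\le W_k$ for $k\ge1$. Put $\Delta_k=\pair{x_k-x}{a_k-y}+\pair{u_k-x}{b_k+y}$. By (\ref{Inv}) and the Fenchel--Young inequality, the left-hand side is at most $W_N^{-1}\sum_{k=0}^Nw_k\Delta_k$.

We have $s_{k+1}=(1-w_k)s_k+w_k(u_k-\tau b_k)$. Convexity and two applications of (\ref{Wave}) give
\[
\|s_{k+1}-x-\tau y\|^2\le\|s_k-x-\tau y\|^2-4\tau w_k\Delta_k\qquad(k\ge1).
\]
Together with (\ref{Start}), this yields
\[
\sum_{k=0}^Nw_k\Delta_k\le\frac{\|x+\tau y\|^2}{4\tau}+\frac\varepsilon\chi\cdot\frac{\|x\|^2+\gamma^2\|y\|^2}{2\gamma}\le\frac{1+\varepsilon}2\Big(\frac{\|x\|^2}\tau+\tau\|y\|^2\Big).
\]
Finally, if $k\ge1$ and $w_k<1$, then $e^{1/\chi}W_{k-1}\le W_k<\chi$. This happens for at most $\chi\log(\chi^2/\varepsilon)$ indices, so $W_N\ge N-\chi\log(\chi^2/\varepsilon)$.
\end{proof}

\begin{remark}\rm
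The ordinary iteration with parameter $\gamma$ has the bound $(\|x\|^2/\gamma+\gamma\|y\|^2)/(2N)$. If $\gamma$ misses the best value $\|x\|/\|y\|$ by a factor $\chi$, that bound is multiplied by about $\chi/2$. Corollary \ref{Gap} replaces this loss by an additive delay of order $\chi\log\chi$. Since ADMM is the Douglas--Rachford method applied to two dual functions (see \cite{GB}), the results of this section also apply to its dual problem with a single penalty parameter, and hence with a single factorization for a quadratic subproblem.
\end{remark}

\section{Conclusion}

We have determined the exact cost of restricting the resolvent parameter in problem (\ref{Sum}), and the optimal linear factor for every fixed parameter in problem (\ref{Smooth}). Vanishing parameters are indispensable for the rate $O(1/k)$ on general monotone operators. For subdifferentials, the parameter can be changed by averaging alone, precisely within the interval (\ref{Window}).

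Three limitations should be noted. The lower bounds concern deterministic methods in infinite dimension. The virtual parameter still has to be chosen, although it now enters only through scalar coefficients. Also, (\ref{Valid}) compares the iterates with a fixed point of the graph, so it does not cover proofs that compare two iterates with each other. It would be interesting to know whether those proofs admit a similar simulation.

\end{document}
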